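# The Sparsest Weight Map That the CONESTA Duality Gap Can Certify: An 8/9 Law for White Noise and Strong Total Variation

Claude

*Autonomous unpublished manuscript*

The CONESTA solver of Hadj-Selem et al. [9] smooths total variation (TV), leaves the $\ell_1$ penalty unsmoothed in order to obtain exact zeros, and stops when a duality gap is small. This paper determines how many zeros that stopping test permits, whatever the algorithm and the smoothing schedule.

We consider a cube of $P=n^3$ voxels, with $n$ a power of two, a positive ridge weight, and data for which $X^\top y$ is standard white noise. The $\ell_1$ weight satisfies $CP^{-1/2}\le\kappa\le1$ and the TV weight satisfies $\gamma\ge C(\sqrt{\log P}+\kappa n)$. With probability close to one, the exact solution then has $P$ zeros. We prove that the largest number of zeros of a vector passing the test at high precision is of order $\kappa^{8/9}P$, with no logarithmic loss. If only $\gamma\ge C\sqrt{\log P}$ is assumed, the largest fraction of zeros still tends to zero with $\kappa$.

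Section 1 introduces the problem. Section 2 gives the definitions and reviews earlier work. Section 3 states the results and reduces them to a question about the grid Laplacian, which Section 4 answers.

## 1. Introduction

Let $\Lambda=\{1,\dots,n\}^3$. For $j\in\Lambda$, let $A_j\beta\in\mathbb R^3$ contain the forward differences of $\beta$ at $j$, with those that leave $\Lambda$ set to zero. The matrix $A$ stacks the $A_j$. For $\lambda,\kappa,\gamma>0$, the objective of [9] is

$$f(\beta)=\tfrac12\|X\beta-y\|_2^2+\tfrac\lambda2\|\beta\|_2^2+\kappa\|\beta\|_1+\gamma\sum_j\|A_j\beta\|_2 .\tag{1.1}$$

Nesterov's smoothing [14] replaces the last sum by the maximum of $\langle\alpha,A\beta\rangle-\frac\mu2\|\alpha\|_2^2$ under the constraints $\|\alpha_j\|_2\le1$. The maximizer $\alpha_\mu(\beta)$ is obtained by projecting each $A_j\beta/\mu$ onto the unit ball. The smoothed objective satisfies $f_\mu\le f\le f_\mu+\mu\gamma P/2$.

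Put $z=X^\top(y-X\beta)-\gamma A^\top\alpha_\mu(\beta)$. Substituting Eq. SM 3.13 of [9] into its Eq. SM 3.11 gives the duality gap in the form

$$\mathrm{Gap}_\mu(\beta)=\sum_j\Big\{\tfrac\lambda2\beta_j^2+\kappa|\beta_j|-z_j\beta_j+\tfrac1{2\lambda}\big[|z_j|-\kappa\big]_+^2\Big\}.\tag{1.2}$$

It is an upper bound on $f_\mu(\beta)-\min f_\mu$ [9, Theorem 1].

The dual variable in Eq. 1.2 is computed from $\beta$, and it vanishes wherever $\beta$ is flat. The TV term can therefore balance the noise in $z$ only if $\beta$ has many non-zero entries. We ask how many are needed.

## 2. Background

### 2.1. Definitions

#### 2.1.1. Certified vectors

**Definition 1.** *A vector $\beta$ is $\varepsilon$-certified if $\mathrm{Gap}_\mu(\beta)+\mu\gamma P/2\le\varepsilon$ for some $\mu>0$.*

This is the global stopping test of CONESTA ([9]; see also [8, Algorithm 2]). It implies $f(\beta)-\min f\le\varepsilon$.

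#### 2.1.2. Noise model

Throughout, $n$ is a power of two and $\xi=X^\top y$ has law $\mathcal N(0,I_P)$. Nothing else is assumed about $(X,y)$. One example is denoising, where $X=I$ and $y$ is noise. Another is regression with any number of subjects, where $X$ has independent standard normal entries and $y$ is an independent unit vector. We set

$$\varepsilon_0=\frac{\kappa^2}{2(\chi+2\sqrt\lambda)^2},$$

where $\chi$ is the largest Euclidean norm of a column of $X$.

We fix a failure probability $\theta\in(0,1)$. The constants $c,C$, and those implied by $\lesssim$, depend at most on $\theta$. The distance $|i-j|$ between voxels is in the maximum norm. For a power of two $r\le n$, the *$r$-cubes* are the cubes of the regular partition of $\Lambda$ with side $r$.

#### 2.1.3. The grid Laplacian

Let $\Delta=A^\top A$, with pseudo-inverse $\Delta^+$. We extend functions on $\Lambda$ to $\mathbb Z^3$ by repeated reflection in the faces. Then $\Delta$ acts as the positive lattice Laplacian. We write $\nabla^m$ for the forward differences of order $m$, and recall some standard facts.

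The orthonormal eigenvectors $e_k$ of $\Delta$ are products of cosines, with eigenvalues $\nu_k\asymp|k|^2/n^2$ for $k\in\{0,\dots,n-1\}^3$. They satisfy $\|e_k\|_\infty\lesssim P^{-1/2}$ and $\|\nabla e_k\|_\infty\lesssim(\nu_k/P)^{1/2}$. For $1\le\rho\le n$, at most $CP\rho^{-3}$ eigenvalues lie in $[0,\rho^{-2}]$. Dyadic summation gives

$$\frac1P\sum_{0<\nu_k\le\rho^{-2}}\nu_k^{-1}\lesssim\rho^{-1},\qquad \frac1P\sum_{\nu_k>\rho^{-2}}\nu_k^{-p}\lesssim\rho^{2p-3}\quad(p=2,3).\tag{2.1}$$

The matrix $G_\rho=(\Delta+\rho^{-2}I)^{-1}$ is symmetric, with non-negative entries and row sums $\rho^2$.

For $g$ of mean zero, the gradient bound for the lattice heat kernel and the spectral gap give

$$\|\nabla^me^{-t\Delta}g\|_\infty\lesssim t^{-m/2}e^{-ct/n^2}\|g\|_\infty,\qquad 0\le m\le4.\tag{2.2}$$

Integrating in $t$ shows that $\|A\Delta^+g\|_\infty\lesssim n\|g\|_\infty$ for every $g$.

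By Parseval's identity, the sum of $|\nabla^2h|^2$ over one period is at most $C\|\Delta h\|_2^2$. Finally, on each cube $Q\subset\mathbb Z^3$ whose side $r$ is a power of two, some affine function $a$ satisfies

$$\max_Q|h-a|^2\lesssim r\sum_Q|\nabla^2h|^2.\tag{2.3}$$

To see this, call the last sum $E$. On a subcube of side $\rho$, two applications of Poincaré's inequality give an affine approximation with mean square error $O(\rho E)$. The approximations on a subcube and on one of its eight children thus differ by $O(\sqrt{\rho E})$ on the child. Summing over dyadic $\rho$ proves Eq. 2.3.

### 2.2. State of the art

#### 2.2.1. Smoothing solvers

Chen et al. [6] combine smoothing with soft-thresholding and point to exact zeros as an advantage. In [9], the same feature is a reason to prefer CONESTA to the excessive gap method. Both papers analyze the objective error, and neither bounds the number of zeros.

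#### 2.2.2. Exact minimizers

Supports and patterns of exact minimizers have been studied for the fused lasso [11, 16] and for quadratic fusion penalties [10]. The level $\gamma\asymp\sqrt{\log P}$ is the tuning of Hütter and Rigollet [12] for three-dimensional TV denoising. These results do not cover the whole set accepted by a stopping test. We know of no published bound on the sparsity of that set.

#### 2.2.3. Random points and regular functions

The closest work in method is that of Arias-Castro et al. [1], who ask how many independent random points a regular curve or surface can contain. We borrow their pairing of a local construction with an entropy bound of Kolmogorov–Tikhomirov type [13].

Our points instead lie on a strongly correlated Gaussian surface, whose height fluctuations are studied in [7]. We handle the correlations with local nondeterminism and the Fourier method for occupation measures, due to Berman [3] and Pitt [15]. Occupation bounds that are uniform over perturbations appear, for a one-dimensional parameter, in [2, 5]. The lattice estimates that we need are proved in Section 4.

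## 3. Sparsity of certified vectors with proofs

### 3.1. Statements

**Theorem 1 (Sparsest certified vector).** *There are $c,C,\kappa_0>0$, depending only on $\theta$, with the following property. In the model of Sec. 2.1.2, let $CP^{-1/2}\le\kappa\le1$ and $\gamma\ge C\sqrt{\log P}$. Then, with probability at least $1-\theta$:*

(i) *The minimizer of $f$ is $\beta^*=0$.*

(ii) *If $\gamma\ge C\kappa n$, every $\varepsilon_0$-certified vector has at most $C\kappa^{8/9}P$ zeros.*

(iii) *If $\gamma\ge C\kappa n$, then for every $\varepsilon>0$ some $\varepsilon$-certified vector has at least $c\kappa^{8/9}P$ zeros. For all sufficiently small $\varepsilon$, one may take $\mu$ to be the value $\mu_{opt}(\varepsilon)$ of [9].*

(iv) *If $\kappa\le\kappa_0$, every $\varepsilon_0$-certified vector has at most $\theta P$ zeros.*

Remark 1: Statements (ii) and (iv) cover the output of CONESTA at every precision $\varepsilon\le\varepsilon_0$. They also cover any other solver that ends with the same test. When $\gamma\asymp\sqrt{\log P}$, the sharp statements apply in particular for $P^{-1/2}\lesssim\kappa\lesssim P^{-1/3}$. We do not prove a sharp rate when $\gamma$ is much smaller than $\kappa n$.

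Remark 2: The exponent cannot be found by studying the minimizer of $f_\mu$. For $X=I$, that minimizer vanishes at $j$ only if $y_j$ lies in an interval of length $2\kappa$ determined by the other observations. It therefore has at most $\kappa P$ zeros on average, which is of smaller order than $\kappa^{8/9}P$.

Remark 3: The spurious weights are small, but a vector from which most of them have been removed fails the test. The obstruction comes from computing $\alpha$ from $\beta$. With the separate choice $\alpha=A\Delta^+\xi/\gamma$, the unsmoothed gap at $\beta^*=0$ is zero.

The main step is the following result.

**Theorem 2 (The 8/9 law).** *Let $CP^{-1/2}\le\eta\le2$, and call $w\in\mathbb R^P$ admissible if $\|\Delta w-\xi\|_\infty\le\eta$. With probability at least $1-\theta$:*

(i) *Some admissible $w$ has at least $c\eta^{8/9}P$ zeros and satisfies $\|w\|_1\le C\eta^{-1/3}P$.*

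(ii) *Every admissible $w$ has at most $C\eta^{8/9}P$ zeros.*

### 3.2. Proof of the sparsity bounds (Theorem 1)

#### 3.2.1. Proof of statement (i)

*Proof.* By Eq. 2.1, the entries of $A\Delta^+\xi$ have bounded variance. The mean $\bar\xi$ has variance $1/P$. With probability at least $1-\theta/4$, we thus have

$$|\bar\xi|\le\kappa\quad\text{and}\quad\max_j\|A_j\Delta^+\xi\|_2\lesssim\sqrt{\log P}.\tag{3.1}$$

We work on this event. Since $\xi=A^\top A\Delta^+\xi+\bar\xi\mathbf 1$, we have $\langle\xi,\beta\rangle\le\gamma\sum_j\|A_j\beta\|_2+\kappa\|\beta\|_1$. Hence

$$f(\beta)-f(0)\ge\tfrac12\|X\beta\|_2^2+\tfrac\lambda2\|\beta\|_2^2,\tag{3.2}$$

which proves the statement. □

#### 3.2.2. Proof of statement (ii)

*Proof.* Let $\beta$ be $\varepsilon_0$-certified with parameter $\mu$, and let $\alpha=\alpha_\mu(\beta)$. Eq. 3.2 gives $\|X^\top X\beta\|_\infty\le\chi\sqrt{2\varepsilon_0}$ and $\lambda\|\beta\|_\infty\le\sqrt{2\lambda\varepsilon_0}$.

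The function $b\mapsto\frac\lambda2b^2+\kappa|b|-z_jb$ is $\lambda$-strongly convex, and its minimizer has modulus $[|z_j|-\kappa]_+/\lambda$. The $j$th term of Eq. 1.2 is its value at $\beta_j$ minus its minimum. Therefore $[|z_j|-\kappa]_+\le\lambda|\beta_j|+\sqrt{2\lambda\varepsilon_0}$. By the definition of $\varepsilon_0$,

$$\|\gamma A^\top\alpha-\xi\|_\infty\le2\kappa.\tag{3.3}$$

Now assume $\gamma\ge C\kappa n$. Eqs. 2.2 and 3.1 show that

$$\|g-\xi\|_\infty\le2\kappa\quad\Longrightarrow\quad\max_j\|A_j\Delta^+g\|_2<\gamma.\tag{3.4}$$

Put $\beta'=\mu\Delta^+A^\top\alpha$ and $\alpha'=A\beta'/\mu$. By Eq. 3.4, each $\alpha'_j$ lies in the open unit ball, so $\alpha'=\alpha_\mu(\beta')$. Also $A^\top\alpha'=A^\top\alpha$. Projections are firmly non-expansive, which gives

$$\mu\|\alpha-\alpha'\|_2^2\le\langle\alpha-\alpha',A(\beta-\beta')\rangle=0.$$

Each $\alpha_j$ is thus in the open unit ball, and so $\alpha=A\beta/\mu$. By Eq. 3.3, $w=\gamma\beta/\mu$ is admissible for $\eta=2\kappa$. We conclude by Theorem 2(ii), applied with $\theta/4$. □

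#### 3.2.3. Proof of statement (iii)

*Proof.* Take $w$ from Theorem 2(i), applied with $\eta=\kappa/2$ and $\theta/4$. Put $\beta=\mu w/\gamma$. By Eq. 3.4 with $g=\Delta w$, we have $\alpha_\mu(\beta)=Aw/\gamma$. Thus $z=\xi-\Delta w-X^\top X\beta$, and $\|z\|_\infty\le\kappa$ for small $\mu$. For all sufficiently small $\mu$,

$$\mathrm{Gap}_\mu(\beta)\le\tfrac\lambda2\|\beta\|_2^2+2\kappa\|\beta\|_1\le3\kappa\mu\|w\|_1/\gamma\le\mu\gamma P/2.$$

The last step uses $\kappa\|w\|_1\lesssim P$ and $\gamma\ge C$. So $\beta$ is $\varepsilon$-certified whenever $\mu$ is small and $\mu\le\varepsilon/(\gamma P)$. Applying $\sqrt{a^2+b}-a\le b/(2a)$ to Eq. SM 3.15 of [9] gives $\mu_{opt}(\varepsilon)\le\varepsilon/(\gamma P)$, which proves the last claim. □

#### 3.2.4. Proof of statement (iv)

*Proof.* Eq. 3.3 did not use $\gamma\ge C\kappa n$. Choose a power of two $b$ such that $(b+2)^3+1-\theta b^3/2<b^3$. For large $C$, the hypotheses force $n\ge b$.

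The restriction of $\gamma A^\top\alpha_\mu(\beta)$ to a $b$-cube $Q$ is a semialgebraic function of $\gamma$ and of at most $(b+2)^3$ entries of $\beta/\mu$. If $\beta$ has at least $\theta b^3/2$ zeros in $Q$, this restriction lies in a semialgebraic set $V\subset\mathbb R^{b^3}$ of dimension less than $b^3$. The closure of $V$ has the same dimension [4, Sec. 2.8], so it is a null set. Moreover, $V$ depends only on $\theta$ and on which faces of $\Lambda$ the cube touches.

We can therefore choose $\kappa_0$ so that $\xi|_Q$ is within $2\kappa_0$ of $V$, in maximum norm, with probability at most $\theta^2/8$. By Markov's inequality, with probability at least $1-\theta/4$ this happens for at most a fraction $\theta/2$ of the cubes. By Eq. 3.3, a certified vector has fewer than $\theta b^3/2$ zeros in each remaining cube. □

## 4. Proof of the 8/9 law (Theorem 2)

### 4.1. Scales and Gaussian fields

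The admissible set grows with $\eta$, and statement (ii) is trivial when $\eta$ is bounded below. We may thus assume $\eta=s^{-9/2}$, where $s$ is a power of two exceeding a large constant. Set

$$\ell=s^3,\qquad H=\ell^{1/2},\qquad\delta=\eta s^2=s^{-5/2},\qquad m_0=\frac{\delta P}{H}=\frac P{s^4}=\eta^{8/9}P.$$

Since $\eta\sqrt P=(n/\ell)^{3/2}$, we may also assume that $n/\ell$ exceeds any given constant.

Informally, the tolerance $\eta$ can keep $w$ within a band of height $H$, and it can move one value in each $s$-cube by $\delta$. Such a cube holds $s^3$ values spread over a range $s^{1/2}$, so their spacing is also $\delta$. This balance determines $s$.

Let $\Pi$ be the projection onto constants, and define

$$u=(\Delta+n^{-2}\Pi)^{-1}\xi,\qquad v=G_\ell\,\xi.$$

Eq. 2.1 gives $\operatorname{Var}u_j\lesssim n$ and $\operatorname{Var}v_j\lesssim H^2$. Taking $\rho=|i-j|$ there shows that $u_i-u_j$ and $v_i-v_j$ have variance $O(|i-j|)$. By Dudley's inequality [17, Sec. 8.1], the oscillation of either field on an $r$-cube has sub-Gaussian norm $O(r^{1/2})$.

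**Lemma 1.** *For $j\in\Lambda$ and $1\le d\le n$, there is a bump $\psi:\Lambda\to[0,1]$ that equals $1$ within distance $d/2$ of $j$, vanishes at distance $d$ or more, and satisfies $\|\Delta\psi\|_\infty\lesssim d^{-2}$. One can write $u=\tilde u+\zeta\psi$, where $\zeta$ is a centered Gaussian variable, independent of $\tilde u$, with $\operatorname{Var}\zeta\gtrsim d$. The same holds for $v$ if $d\le\ell$.*

*Proof.* Let $\phi$ be a fixed smooth cutoff, dilated to have these radii. Put $\psi=1-\prod_{j'}(1-\phi(\cdot-j'))$, where $j'$ runs over $j$ and its reflected images. This function is invariant under the reflections, and boundedly many factors differ from $1$ near any point. No image is closer than $j$ to a point of $\Lambda$. This proves the first claim.

Let $L$ be the matrix inverted in the definition of the field. Then $\|L\psi\|_2\lesssim d^{-1/2}$. The component of $\xi$ along $L\psi$ is $\zeta L\psi$, with $\operatorname{Var}\zeta=\|L\psi\|_2^{-2}$. It is independent of the orthogonal component, and applying $L^{-1}$ gives the decomposition. □

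### 4.2. Proof of statement (i)

*Proof.* Write $\xi=\xi'+\xi''$, where $\xi'$ contains the modes with $\nu_k\le\ell^{-2}$. The two parts are independent. Put $p=A\Delta^+\xi'$, so that $\xi'=A^\top p+\bar\xi\mathbf 1$ and $\mathbb E\|p\|_2^2\lesssim P/\ell$.

On the event $|\bar\xi|\le\eta/4$, every $w$ satisfies

$$\tfrac12\|Aw\|_2^2+\tfrac\eta2\|w\|_1-\langle\xi',w\rangle\ge\tfrac\eta4\|w\|_1-\tfrac12\|p\|_2^2.$$

Let $w'$ be the minimizer of the left side with least Euclidean norm. Optimality gives $\|\Delta w'-\xi'\|_\infty\le\eta/2$. Comparison with $0$ gives $\|w'\|_1\le2\|p\|_2^2/\eta$. Off the event, set $w'=0$. In both cases $w'$ depends only on $\xi'$.

Let $w^0=w'+\Delta^+\xi''$. By Eq. 2.1 and the identity $1/(\ell\eta)=H$, we have $\mathbb E\|w^0\|_1\lesssim HP$.

Suppose $1\le d=|i-j|\le s$. By Lemma 1, $\operatorname{Var}(u_i-u_j)\gtrsim d$. The modes of $\xi'$ contribute only $O(d^2/\ell)=O(d/s^2)$ to this variance. Given $\xi'$, the difference $w^0_i-w^0_j$ is therefore Gaussian with variance at least $cd$.

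Let $J$ count the ordered pairs $(i,j)$ in a common $s$-cube with $|w^0_i-w^0_j|\le\delta$, including those with $i=j$. Then $\mathbb EJ\lesssim P(1+\delta s^{5/2})=2P$. With probability at least $1-\theta/4$, we thus have

$$\|\Delta w^0-\xi\|_\infty\le\eta/2,\qquad\|w^0\|_1\le CHP,\qquad J\le CP.$$

Keep the $s$-cubes whose three indices are even. They contain $P/8$ voxels, at least $P/16$ of which satisfy $|w^0_j|\le16CH$. Divide this range of values into $O(H/\delta)$ bins of length $c_1\delta$, where $c_1\le1$ is a small constant.

By the Cauchy–Schwarz inequality, these voxels occupy at least $(P/16)^2/J\gtrsim P$ distinct pairs (cube, bin). Some bin, with center $a$, is thus occupied in at least $cm_0$ cubes. Choose one such voxel $j$ in each of these cubes, and let $\psi_j$ be its bump of radius $s/2$. Set

$$w=w^0-a\mathbf 1-\sum_j(w^0_j-a)\psi_j.$$

The bumps have disjoint supports, and so do their Laplacians. Hence $w$ vanishes at the chosen voxels, and $\|\Delta(w-w^0)\|_\infty\le Cc_1\delta/s^2\le\eta/2$ for small $c_1$. Finally, $\|w\|_1\lesssim HP$. □

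### 4.3. Proof of statement (ii)

The proof has three steps:

1. Lemma 2 bounds the number of voxels at which an admissible vector is small.
2. Lemma 3 deduces that its zeros meet few cubes at every scale.
3. A union bound, restricted to those cubes, counts the exact zeros.

Let $\mathcal E_0$ be the event $\sum_j\cosh^{27}(v_j/H)\le CP$. It has probability at least $1-\theta/8$ for large $C$. For an admissible $w$, put $h=v-w$. Then $|(\Delta h)_j|\le\eta(1+|v_j|/H)$. On $\mathcal E_0$, this gives

$$\|\Delta h\|_1\lesssim\eta P,\qquad\|\Delta h\|_2^2\lesssim\eta^2P=P/\ell^3.\tag{4.1}$$

Let $\Gamma(x)=\int_0^x\operatorname{sech}(t/H)\,dt$. Give each edge $ij$ the energy $E_{ij}=(h_i-h_j)(\Gamma(h_i)-\Gamma(h_j))\ge0$. Since $|\Gamma|\le\pi H/2$, on $\mathcal E_0$ we have

$$\sum_{ij}E_{ij}=\langle\Delta h,\Gamma(h)\rangle\lesssim H\eta P=P/\ell.\tag{4.2}$$

**Lemma 2.** *Let $r\in[s,\ell]$ be a power of two. For $j$ in an $r$-cube $Q$, put $T_j=\operatorname{osc}_Qv+14r^{1/2}$. There is a random variable $Y_r\ge0$ with $\mathbb EY_r\lesssim1$ such that, on $\mathcal E_0$, every admissible $w$ satisfies*

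$$\#\{j:|w_j|\le T_j\}\le Y_r\,r^{1/2}P/H.$$

*Proof.* We first separate $v$ from $h$. The function $\varphi(x)=2\int[1-|t|]_+e^{\mathrm itx}\,dt$ is non-negative, and it is at least $1$ on $[-1,1]$. If $|w_j|\le T_j$, then $\cosh(h_j/H)\le e^{(T_j+|v_j|)/H}$. The count is therefore at most

$$\sum_\pm\sum_je^{(T_j\pm v_j)/H}\operatorname{sech}(h_j/H)\,\varphi(w_j/T_j)=\sum_\pm\int_{|t|\le r^{-1/2}}\sum_jF_j\,g_j\,dt,\tag{4.3}$$

where

$$F_j=2T_j\big[1-|t|T_j\big]_+e^{(T_j\pm v_j)/H+\mathrm itv_j},\qquad g_j=\Phi(h_j),\qquad\Phi(a)=e^{-\mathrm ita}\operatorname{sech}(a/H).$$

The vector $F$ does not depend on $w$. The sub-Gaussian bounds give $\mathbb E|F_j|^8\lesssim r^4$. For $|t|\le1/H$, we bound the inner sum by $\|F\|_1$. From now on, let $x=|t|H\ge1$, and set

$$\rho_1=\ell x^{-5/3},\qquad\rho_2=\ell/x.$$

These scales satisfy $1\le t^{-2}\le\rho_1\le\rho_2\le\ell$.

*Regularity of $g$.* We have $|\Phi'|\le2|t|\Gamma'$ and $|\Phi''|\le4t^2\Gamma'$. Along each edge, the Cauchy–Schwarz inequality and Taylor's formula give

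$$|g_i-g_j|^2\le4t^2E_{ij},\qquad|g_i-g_j-\Phi'(h_j)(h_i-h_j)|\le4t^2E_{ij}.$$

Note that $|t|\eta\le t^2/\ell=\rho_2^{-2}$ and $|g_j|\le1$. Eqs. 4.1 and 4.2 then yield

$$\|\Delta g\|_1\lesssim P/\rho_2^2,\qquad\langle g,(\Delta+\rho_2^{-2}I)g\rangle\lesssim P/\rho_2^2.\tag{4.4}$$

*Decorrelation of $F$.* We claim that

$$|\mathbb EF_i\overline{F_j}|\lesssim r\exp\big(-ct^2\min(|i-j|,\ell)\big).\tag{4.5}$$

Let $d=\min(|i-j|,\ell)/2$. If $d<2r$, then $t^2d\le2$, and the moment bound suffices.

Otherwise, apply Lemma 1 to $v$ at $i$ with radius $d$. The bump equals $1$ on the $r$-cube of $i$ and $0$ on that of $j$. So $T_i$, $T_j$ and $v_j$ do not depend on $\zeta$. The product $F_i\overline{F_j}$ depends on $\zeta$ only through the factor $e^{(\pm1/H+\mathrm it)\zeta}$. Integrating over $\zeta$ gives $|\mathbb EF_i\overline{F_j}|\le e^{-t^2\operatorname{Var}\zeta/2}\,\mathbb E|F_iF_j|$, which proves the claim.

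*Pairing $F$ with $g$.* The matrix $S=\rho_1^{-2}G_{\rho_1}$ is doubly stochastic, and $I-S=\Delta G_{\rho_1}$. Write $F=F'+F''$, where $F'$ keeps the entries of modulus at most $r^{1/2}x^{1/6}$. Then

$$F=\Delta G_{\rho_1}F'+(I-S)F''+SF.$$

Put $B=SG_{\rho_2}S$. We pair each of the three terms with $g$, using Eq. 4.4 and, for the last, the Cauchy–Schwarz inequality. This gives

$$\Big|\sum_jF_jg_j\Big|\lesssim r^{1/2}x^{1/6}\frac{\rho_1^2}{\rho_2^2}P+\|F''\|_1+\frac{\sqrt P}{\rho_2}\langle F,BF\rangle^{1/2}.\tag{4.6}$$

The right side does not depend on $w$. Its first term equals $r^{1/2}Px^{-7/6}$. By the eighth moment bound, its second term has mean $O(r^{1/2}Px^{-7/6})$.

For the third term, $B$ has non-negative entries and row sums $\rho_2^2$. By Eq. 2.1, each entry is at most a constant times

$$\frac1P\sum_k\frac{1}{(1+\rho_1^2\nu_k)^2(\nu_k+\rho_2^{-2})}\lesssim\frac{\rho_2^2}P+\frac1{\rho_1}\lesssim\frac1{\rho_1}.$$

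Since $\sum_ie^{-ct^2|i-j|}\lesssim t^{-6}$, Eq. 4.5 gives

$$\mathbb E\langle F,BF\rangle\lesssim rP\big(t^{-6}/\rho_1+\rho_2^2e^{-cx^2}\big)\lesssim rP\rho_2^2\,x^{-7/3}.$$

The whole right side of Eq. 4.6 thus has mean $O(r^{1/2}Px^{-7/6})$. We insert these bounds in Eq. 4.3 and define $Y_r$ as the resulting integral divided by $r^{1/2}P/H$. Its mean is bounded, because $\int\min(1,(|t|H)^{-7/6})\,dt\lesssim1/H$. □

For $U\subset\Lambda$, let $N_r(U)$ be the number of $r$-cubes that meet $U$. Define

$$W(U)=\sum_{r=s,2s,4s,\dots,n}N_r(U)\,(r/s)^{7/3}.$$

**Lemma 3.** *With probability at least $1-\theta/4$, the zero set $Z$ of every admissible vector satisfies $W(Z)\le W_0$, where $W_0=Cm_0$.*

*Proof.* Work on $\mathcal E_0$, and first let $s\le r\le\ell$. Let $Q$ be an $r$-cube containing a zero $j_0$, so that $h_{j_0}=v_{j_0}$. Let $Q^*\subset\mathbb Z^3$ be the concentric cube of side $16r$. These enlarged cubes have bounded overlap and lie in boundedly many reflected copies of $\Lambda$.

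On $\mathcal E_0$, at most $CP/\ell^3$ cubes have $\cosh(v_{j_0}/H)>\ell^{1/9}$. By Eqs. 2.3 and 4.1, there are at most $CP/\ell^3$ cubes for which no affine function is within $r^{1/2}$ of $h$ on $Q^*$.

For each remaining cube, take such an affine function. Let $b$ be the largest modulus of its three slopes.

*Case $br\le4r^{1/2}$.* Here $\operatorname{osc}_Qh\le14r^{1/2}$, so $|w_j|\le T_j$ throughout $Q$. By Lemma 2, there are at most $Y_rP/(Hr^{5/2})$ such cubes.

*Case $br>4r^{1/2}$.* Consider the $r^2$ lattice lines through $Q$ in the direction of the largest slope. On each line, take the segment of length $6r$ centered on the perpendicular plane through $j_0$.

At the center of the segment, the affine function is within $2br$ of its value at $j_0$. At the two ends, it differs from that value by at least $br$, with opposite signs. So $h$ crosses the interval $I=[h_{j_0}-r^{1/2},h_{j_0}+r^{1/2}]$ along the segment.

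Since $r^{1/2}\le H$, we have $\Gamma'\ge e^{-1}\ell^{-1/9}$ on $I$. An edge that covers a length $a$ of $I$ thus has energy at least $e^{-1}\ell^{-1/9}a^2$. By the Cauchy–Schwarz inequality, each segment has energy at least $c\ell^{-1/9}$. Eq. 4.2 then allows at most $CP\ell^{-8/9}r^{-2}$ such cubes.

Altogether,

$$N_r(Z)\lesssim\frac{Y_rP}{Hr^{5/2}}+\frac{P}{\ell^{8/9}r^2}+\frac P{\ell^3}\qquad(s\le r\le\ell).$$

For $r>\ell$ we use $N_r(Z)\le P/r^3$. Summing with the weights $(r/s)^{7/3}$ and using $\ell=s^3$, we obtain

$$W(Z)\lesssim\frac P{s^4}\sum_{s\le r\le\ell}Y_r\,(s/r)^{1/6}+\frac P{s^4}+\frac P{s^{13/3}}.$$

The right side does not depend on $w$, and its mean is $O(m_0)$. Markov's inequality completes the proof. □

It remains to count the zeros within these cubes.

*Proof of statement (ii).* With probability at least $1-\theta/4$, we have $\|u\|_\infty\lesssim n^{1/2}\le\eta n^2$. On this event, Eq. 2.2 shows that every admissible $w$ with a zero has the form $w=u+q$, where $q$ belongs to the deterministic class

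$$\mathcal Q=\{\Delta^+g+a\mathbf 1:\ \bar g=0,\ \|g\|_\infty\le2\eta,\ |a|\le C\eta n^2\}.$$

*Counting sets.* Let $U$ be a non-empty union of $s$-cubes with $W(U)\le W_0$. The $r$-cubes that meet $U$, for $r\ge s$, form a subtree of the octree with at most $W_0$ vertices. Eight bits per vertex describe this tree. There are thus at most $2^{8W_0}$ such sets.

*Covering $\mathcal Q$ on $U$.* Write $\Delta^+g=\int_0^\infty e^{-t\Delta}g\,dt$. The part with $t\le s^2$ is bounded by $2\delta$. For dyadic $r\in[s,n)$, let $q_r$ be the part with $r^2\le t\le4r^2$. Let $q_n$ be the part with $t\ge n^2$. By Eq. 2.2,

$$\|\nabla^mq_r\|_\infty\lesssim\eta r^{2-m},\qquad0\le m\le4.$$

Put $x=r/s$. Divide each $r$-cube that meets $U$ into $O(x^{9/4})$ cubes of side $r'\asymp rx^{-3/4}$. On each of them, the Newton forward-difference polynomial of degree three approximates $q_r$ within $C\eta r^2x^{-3}=C\delta/x$.

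Multiply the coefficients of order $m$ of this polynomial by $(r')^m$. The resulting twenty numbers are $O(\eta r^2)$. Rounding them to multiples of $\delta/x$ keeps the same order of error and leaves $(Cx^3)^{20}$ possibilities. The logarithm of the number of choices per $r$-cube is therefore

$$O\big(x^{9/4}\log(2x)\big)=O(x^{7/3}).$$

The errors $C\delta/x$ sum to $O(\delta)$ over the scales. Rounding $a$ to a multiple of $\delta$ leaves $O((n/s)^2)$ choices, and $(n/s)^{7/3}\le W(U)\le W_0$. Hence there is a deterministic list of at most $e^{CW_0}$ functions that approximates every $q\in\mathcal Q$ on $U$ within $C_2\delta$.

*One set and one function.* Fix $U$ and a function $\tilde q$ from its list. Call $j\in U$ a *hit* if $|u_j+\tilde q_j|\le C_2\delta$. For a large constant $K$, put $m=\lceil KW_0\rceil$ and $D=sK^{-1/3}$. Then $|U|\le s^3W_0\le mD^3$.

Let $j_1,\dots,j_m\in U$ be distinct. Put $d_1=n$, and for $k>1$ let $d_k$ be the distance from $j_k$ to the earlier points. The bump of radius $d_k$ at $j_k$ vanishes at those points. Applying Lemma 1 for $k=m,\dots,1$ gives

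$$\mathbb P(j_1,\dots,j_m\text{ are all hits})\le\prod_{k=1}^mC\delta\,d_k^{-1/2}.$$

For any choice of the earlier points, we split the sum over $j_k$ according to whether $d_k>D$. This gives

$$\sum_{j_k}d_k^{-1/2}\le|U|D^{-1/2}+CmD^{5/2}\lesssim mD^{5/2}.$$

Since $\delta s^{5/2}=1$, the probability of at least $m$ hits is at most

$$\frac{(C\delta mD^{5/2})^m}{m!}\le\big(CeK^{-5/6}\big)^m.$$

*Conclusion.* There are at most $e^{CW_0}$ pairs $(U,\tilde q)$, and none of the constants $C$ depends on $K$. For large $K$, the probability that some pair has $m$ hits is at most $e^{-m}\le\theta/4$.

Now let $w$ be admissible with at least one zero, and let $U$ be the union of the $s$-cubes containing its zeros. Outside the exceptional events, Lemma 3 gives $W(U)\le W_0$. Every zero of $w$ is a hit for the function $\tilde q$ that approximates $w-u$ on $U$. Hence $w$ has fewer than $m\lesssim\eta^{8/9}P$ zeros. The exceptional probabilities for statements (i) and (ii) sum to at most $\theta$. □
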